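# Laws of Composition and Marginalization for Belief Functions: Decidable in Two Variables, Undecidable in Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The operator of composition of Jiroušek, Vejnarová and Daniel is defined for all pairs of basic assignments and inherits many properties of its probabilistic counterpart. We show that the list of inherited properties cannot be completed. No algorithm decides whether an identity between bracketed expressions, built by composition and marginalization, holds on all finite frames, and no effective proof system derives exactly those that do. This is true already for three variables, for input assignments of dimension at most two, and for identities that hold in probability theory whenever both sides are defined. The threshold is exact: a false identity of length $\ell$ in two variables fails on frames with $5\ell+17$ elements, so the two-variable problem is decidable. Without marginalization the problem is undecidable for six variables. If the number of variables is unrestricted, it is also undecidable for inputs in which every nonempty set is focal.

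**Keywords.** Belief function, basic assignment, operator of composition, compositional expression, equational theory, undecidability.

## 1 Introduction

Compositional models describe a multidimensional probability distribution by putting together low-dimensional ones. The operator that does this is neither commutative nor associative, and so the theory rests on a stock of identities saying when arguments may be exchanged, regrouped or marginalized [5]. Jiroušek, Vejnarová and Daniel [8] carried the operator over to belief functions and proved, one at a time, that several of these identities survive (their Lemmas 1 and 3–6). They also pointed out an advantage of their operator. Where probabilistic composition would divide by zero, theirs returns ignorance, and hence it is always defined.

It is natural to ask for the rest of the list: a complete set of laws, or at least a test telling which probabilistic laws are inherited. We prove that neither exists. For expressions with arbitrary bracketing, built by composition and marginalization, validity on all finite frames is undecidable with three variables (Theorem 1) and decidable with two (Theorem 4). For composition alone it is undecidable with six variables (Theorem 2). Excluding zero masses from the input does not help either, at least when the number of variables is not bounded (Theorem 3). All the identities used in the negative results are probabilistic laws.

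The cause is the very clause that makes the operator total. It records the absence of a focal element by producing ignorance, and a later composition can condition on that ignorance. Thus the operator contains a negation. The difficulty in using it is that an identity has neither hypotheses nor constants. It must hold for all inputs, so any structure needed for a reduction has to be enforced by the identity itself.

The closest earlier work is that of Malvestuto [10]. He introduced bracketed compositional expressions for semifield-valued distributions and called two of them equivalent if they agree whenever both are defined. He also characterized the set systems on which all expressions with the same key are equivalent. His operator is partial, so the clause just mentioned does not arise. Jiroušek and Shenoy [7] proved basic laws of composition in valuation-based systems. For belief functions this yields a different operator, derived from Dempster's rule (see [6] for a comparison), which we do not consider. To our knowledge, the decision problem for the operator of [8] has not been studied.

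Several ideas are borrowed. On focal elements, composition resembles the left outer join of databases, and expressing difference by an outer join followed by a test for a missing value is familiar there [1]. The boundary between two and three variables has a classical counterpart in logic [9, 11], and encoding tilings by relations is standard [2]. Section 6 uses a signed form of Carathéodory's argument for reducing the support of a measure.

Section 2 fixes the notation, and Section 3 describes the focal elements of composed assignments. Section 4 treats three variables, Section 5 removes marginalization, and Section 6 treats two variables.

## 2 Notation

Variables are positive integers. Variable $i$ has a finite nonempty frame $\mathbf X_i$, and $\mathbf X_K$ is the product of the frames with $i\in K$. Projection to $K$ is denoted by ${}^{\downarrow K}$. For $A\subseteq\mathbf X_K$ and $B\subseteq\mathbf X_L$ put
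$$A\otimes B=\{x\in\mathbf X_{K\cup L}: x^{\downarrow K}\in A,\ x^{\downarrow L}\in B\}.$$
We write $A\times B$ when $K$ and $L$ are disjoint. Braces around small sets of variables are omitted.

A *basic assignment* $m$ on $\mathbf X_K$ is a probability distribution on the nonempty subsets of $\mathbf X_K$. The sets of positive mass are its *focal elements*, and they form the family $F(m)$. The marginal $m^{\downarrow L}$ is the image of $m$ under $A\mapsto A^{\downarrow L}$. An assignment is *Bayesian* if its focal elements are singletons, and *positive* if all nonempty sets are focal. The *vacuous* assignment $\iota$ has the whole frame as its only focal element.

**Definition 1** ([8]). Let $m_1$ and $m_2$ be basic assignments on $\mathbf X_K$ and $\mathbf X_L$, and let $S=K\cap L$. For nonempty $C\subseteq\mathbf X_{K\cup L}$, the value $(m_1\triangleright m_2)(C)$ is

- **[a]** $m_1(C^{\downarrow K})\,m_2(C^{\downarrow L})/m_2^{\downarrow S}(C^{\downarrow S})$, if the denominator is positive and $C=C^{\downarrow K}\otimes C^{\downarrow L}$;
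- **[b]** $m_1(C^{\downarrow K})$, if $m_2^{\downarrow S}(C^{\downarrow S})=0$ and $C=C^{\downarrow K}\times\mathbf X_{L\setminus K}$;
- **[c]** $0$ otherwise.

For $S=\emptyset$ the denominator is taken to be $1$.

The result is a basic assignment whose marginal on $K$ is $m_1$ [8, Lemma 1]. It equals $m_1$ if $L\subseteq K$. If $S=\emptyset$ it is the *product*, which gives mass $m_1(A)m_2(B)$ to $A\times B$. Unbracketed compositions are read from left to right. We write $m_1\ll m_2$ if $S=\emptyset$ or $F(m_1^{\downarrow S})\subseteq F(m_2^{\downarrow S})$.

**Definition 2.** Every *symbol* is an *expression* and has a fixed finite nonempty set of variables as its *scope*. If $s,t$ are expressions with scopes $K(s),K(t)$, then $s\triangleright t$ is an expression with scope $K(s)\cup K(t)$. For nonempty $L\subseteq K(s)$, also $s^{\downarrow L}$ is an expression, with scope $L$. An expression is *pure* if it contains no marginalization. Its *dimension* is the size of its scope.

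An *interpretation* chooses the frames and a basic assignment for every symbol. We use the same letter for an expression and its value. An *identity* is an equation between two expressions of the same scope. It is *in $n$ variables* if only the variables $1,\dots,n$ occur. Its *length* is the number of occurrences of symbols and operators.

**Definition 3.** An identity is a *law* if it holds in every interpretation. It is a *probabilistic law* if it holds in every interpretation in which all symbols are Bayesian and $s\ll t$ for each subexpression $s\triangleright t$.

The latter interpretations are those in which the probabilistic operator is defined throughout, and there it agrees with Definition 1 [8, Lemma 2 and the following remark]. They include every choice of strictly positive probability distributions.

**Remark.** For fixed frames, the statement that an identity holds for all basic assignments is a first-order sentence about the ordered field of reals. It is therefore decidable [12].

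## 3 Basic properties of focal elements

**Lemma 1.** *In the notation of Definition 1, the focal elements of $m_1\triangleright m_2$ are of two kinds:*

1. *the* matched *ones, $A\otimes B$, where $A\in F(m_1)$, $B\in F(m_2)$ and $A^{\downarrow S}=B^{\downarrow S}$; such a set has projections $A$ and $B$;*
2. *the* unmatched *ones, $A\times\mathbf X_{L\setminus K}$, where $A\in F(m_1)$ and $A^{\downarrow S}\notin F(m_2^{\downarrow S})$.*

*Consequently, the focal elements of any expression depend only on the frames and the focal elements of its symbols.*

*Proof.* If $A^{\downarrow S}=B^{\downarrow S}$, every point of $A$ or of $B$ extends to a point of $A\otimes B$. So the two items list exactly the sets given positive mass by [a] and [b]. The last assertion follows by induction, since the focal elements of a marginal are the projections of focal elements. ∎

Notice that if $K\subseteq L$, the matched elements are just the sets $B\in F(m_2)$ with $B^{\downarrow K}\in F(m_1)$.

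Let $s_1,\dots,s_k$ have a common scope $K$, and let the scope of $w$ be disjoint from $K$. We abbreviate
$$\langle s_1,\dots,s_k;w\rangle=s_1\triangleright(s_2\triangleright(\dots\triangleright(s_k\triangleright w)\dots)).$$

**Lemma 2.** *Let $G=F(s_1)\cap\dots\cap F(s_k)$. All focal elements of $\langle s_1,\dots,s_k;w\rangle$ are of the form $A\times B$ with $A\subseteq \mathbf X_K$. The mass of $A\times B$ is $s_1(A)w(B)$ if $A\in G$, and $s_1(A)\iota(B)$ if $A\notin G$.*

*Proof.* For $k=1$ this is the product. Let $k>1$ and $u=\langle s_2,\dots,s_k;w\rangle$, so that $u^{\downarrow K}=s_2$. If $s_2(A)>0$, case [a] gives each $C$ with $C^{\downarrow K}=A$ the mass $s_1(A)u(C)/s_2(A)$, and the formula follows by induction. If $s_2(A)=0$, then $A\notin G$, and case [b] puts the mass $s_1(A)$ on $A\times\mathbf X_{K(w)}$. ∎

The next lemma produces all the identities of Sections 4 and 5. A *witness* for a list $s_0;s_1,\dots,s_k$ of expressions with a common scope is a set
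$$W\in\bigl(F(s_1)\cap\dots\cap F(s_k)\bigr)\setminus F(s_0).$$

**Lemma 3.** *Let $k\ge1$, and let $w$ be a new symbol on one variable outside the common scope. The identity*
$$\langle s_1,\dots,s_k,s_0;w\rangle=\langle s_1,\dots,s_k;w\rangle \tag{1}$$
*fails in an interpretation if and only if $w\ne\iota$ and there is a witness. It is a probabilistic law.*

*Proof.* By Lemma 2, the two sides differ only at the sets $W\times B$ with $W$ a witness. There they equal $s_1(W)\iota(B)$ and $s_1(W)w(B)$. If the left side is defined in probability theory, then $F(s_1)\subseteq\dots\subseteq F(s_k)\subseteq F(s_0)$, so there is no witness. ∎

**Example 1.** Let $m_1,m_2$ be symbols on variable 1, and $m_3$ a symbol on variable 2. Then $m_1\triangleright(m_2\triangleright m_3)=m_1\triangleright m_3$ is a probabilistic law, but it is not inherited. On binary frames, concentrate $m_1$ and $m_3$ on $\{0\}$, and $m_2$ on $\{1\}$. The left side is concentrated on $\{0\}\times\mathbf X_2$, and the right side on $\{(0,0)\}$. ♦

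## 4 Laws in three variables

A *tile system* is a finite nonempty set $\mathcal T$ with two relations $H,V\subseteq\mathcal T^2$. It *tiles a torus* if, for some $n\ge1$, there is $f:\mathbb Z_n^2\to\mathcal T$ such that for all $x,y$
$$(f(x,y),f(x+1,y))\in H,\qquad (f(x,y),f(x,y+1))\in V.$$
Gurevich and Koryakov proved that no algorithm decides whether a given tile system tiles a torus [3]; see also [2].

We first restate this problem. Let $D_1,D_2,D_3$ be finite nonempty sets and $\{i,j,k\}=\{1,2,3\}$. A *relation on $ij$* is a subset of $U_{ij}=D_i\times D_j$; the order of $i$ and $j$ is immaterial. If $R$ is on $ik$ and $R'$ is on $jk$, then $R\circ R'$ is the relation on $ij$ formed by the pairs that have a common partner in $D_k$.

Consider unknown relations $R_\tau$ ($\tau\in\mathcal T$) on $12$, $P,P'$ on $13$, and $Q,Q'$ on $23$. We require that the following relations be empty:
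$$
\begin{aligned}
&U_{12}\setminus\textstyle\bigcup_\tau R_\tau,\\
&U_{12}\setminus\bigl(P\circ(P'\circ U_{12})\bigr),\qquad U_{12}\setminus\bigl(Q\circ(Q'\circ U_{12})\bigr),\\
&(R_\tau\circ P)\cap(R_{\tau'}\circ P')\quad\text{for }(\tau,\tau')\notin H,\\
&(R_\tau\circ Q)\cap(R_{\tau'}\circ Q')\quad\text{for }(\tau,\tau')\notin V.
\end{aligned}\tag{2}
$$
Each of them can be written using only the unknowns, the $U_{ij}$, difference and $\circ$, because $R\cap R'=R\setminus(R\setminus R')$.

**Lemma 4.** *System (2) has a solution over finite nonempty sets if and only if the tile system tiles a torus.*

*Proof.* Given a tiling $f$, take $D_i=\mathbb Z_n$ and $R_\tau=f^{-1}(\tau)$. Let $P$ and $Q$ consist of the pairs $(z,z)$, and $P'$ and $Q'$ of the pairs $(z+1,z)$, where the second coordinate lies in $D_3$. This solves (2).

Conversely, take a solution. Write $x\to x'$ if $(x,z)\in P$ and $(x',z)\in P'$ for some $z$. By the second line, every element of $D_1$ has a successor, so there is a cycle. In the same way $Q,Q'$ give a cycle in $D_2$. By repeating them we may index both cycles by one $\mathbb Z_n$, as $(x_a)$ and $(y_b)$. By the first line we can choose $f(a,b)$ with $(x_a,y_b)\in R_{f(a,b)}$. By the last two lines, $f$ is a tiling. ∎

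To simulate (2) we need vacuous assignments, and we must build them from arbitrary inputs. For $a,b$ with a common scope disjoint from that of $c$, define the *gate*
$$[a,b;c]=\langle a,b;c\rangle^{\downarrow K(c)}.$$
By Lemma 2,
$$[a,b;c]=\rho\,c+(1-\rho)\,\iota,\qquad\text{where }\rho=\sum_{A\in F(b)}a(A). \tag{3}$$
We shall use two consequences.

- If $a$ is vacuous, the gate equals $c$ when the whole frame is focal for $b$, and it equals $\iota$ otherwise.
- If $W\in F(c)$ is not the whole frame, then $W$ is focal for the gate exactly when $F(a)$ meets $F(b)$.

Take symbols $d_i$ on variable $i$ for $i=1,2,3$, and a further symbol $p$ on variable 1. Put
$$e_2=[p,d_1;d_2],\qquad e_3=[p,d_1;d_3],\qquad e_1=[e_2,d_2;d_1].$$
Call an interpretation *standard* if $F(p)\cap F(d_1)=\emptyset$ and $\mathbf X_i\notin F(d_i)$ for $i=1,2,3$. In a standard interpretation all three $e_i$ are vacuous, by (3).

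We take $D_i=F(d_i)$. An expression $r$ with scope $ij$ then describes the relation
$$|r|=\{(A,B)\in D_i\times D_j: A\times B\in F(r)\}.$$
Its other focal elements are unrestricted. With $k$ denoting the third variable, define
$$u_{ij}=d_i\triangleright d_j,\qquad r-r'=\bigl(e_k\triangleright\langle r,r';d_k\rangle\bigr)^{\downarrow ij},\qquad \hat r=u_{ij}-(u_{ij}-r).$$
For $r$ with scope $ik$ and $r'$ with scope $jk$, define $r\circ r'=(\hat r\triangleright\hat r')^{\downarrow ij}$.

**Lemma 5.** *In a standard interpretation,*
$$|u_{ij}|=U_{ij},\qquad |r-r'|=|r|\setminus|r'|,\qquad |r\circ r'|=|r|\circ|r'|.$$
*Moreover, if $i\in K(r)$, then $|r|=\emptyset$ if and only if $\mathbf X_i\in F(\hat r^{\downarrow i})$.*

*Proof.* The focal elements of $u_{ij}$ are exactly the products $A\times B$ with $(A,B)\in U_{ij}$.

Since $\mathbf X_k\notin F(d_k)$, Lemma 2 shows that the focal elements of $\langle r,r';d_k\rangle$ with projection $\mathbf X_k$ are the sets $C\times\mathbf X_k$ with $C\in F(r)\setminus F(r')$. As $e_k$ is vacuous, Lemma 1 gives
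$$F(r-r')=\begin{cases}F(r)\setminus F(r')&\text{if this family is nonempty,}\\ \{\mathbf X_{ij}\}&\text{otherwise.}\end{cases}$$
The second equality follows, because $\mathbf X_i\notin D_i$.

Applying this formula twice, we see that $F(\hat r)=\{A\times B:(A,B)\in|r|\}$ if $|r|\neq\emptyset$, and that $\hat r$ is vacuous otherwise. This proves the last assertion.

Finally, by Lemma 1 the focal elements of $\hat r\triangleright\hat r'$ include the products $A\times C\times B$ with $(A,C)\in|r|$ and $(B,C)\in|r'|$. Every other focal element has projection $\mathbf X_i$ or $\mathbf X_j$, and so contributes nothing to $|r\circ r'|$. ∎

It remains to enforce standardness. Consider the following expressions, all with scope $\{2\}$:
$$
\begin{aligned}
&s_0=e_2,\qquad s_1=d_2,\\
&s_i=\bigl[\,[e_i,d_i;p],\,[e_i,d_i;d_1];\,d_2\bigr]\quad(i=2,3),\\
&s_4=\bigl[\,e_3,\,[e_1,d_1;d_3];\,d_2\bigr].
\end{aligned}
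$$

**Lemma 6.** *A set $W$ is a witness for $s_0;s_1,\dots,s_4$ if and only if the interpretation is standard and $W\in F(d_2)$.*

*Proof.* Each side implies
$$W\in F(d_2),\qquad F(p)\cap F(d_1)=\emptyset,\qquad W\ne\mathbf X_2. \tag{4}$$
For the right side this is clear. For the left side, if $F(p)$ met $F(d_1)$, then (3) would give $F(d_2)\subseteq F(e_2)$, leaving no witness. So the two families are disjoint, $e_2$ is vacuous, and $W\neq\mathbf X_2$.

Now assume (4). Then $e_2$ and $e_3$ are vacuous, and $W\in F(s_1)\setminus F(s_0)$. For $i=2,3$, the inner gates of $s_i$ equal $p$ and $d_1$ if $\mathbf X_i\in F(d_i)$, and both are vacuous otherwise. Hence $W\in F(s_i)$ exactly when $\mathbf X_i\notin F(d_i)$.

Suppose this holds for both $i=2$ and $i=3$. Then $e_1$ is vacuous. The inner gate of $s_4$ equals $d_3$ if $\mathbf X_1\in F(d_1)$, and it is vacuous otherwise. Since $\mathbf X_3\notin F(d_3)$, we have $W\in F(s_4)$ exactly when $\mathbf X_1\notin F(d_1)$. ∎

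**Theorem 1.** *From a tile system one can compute a probabilistic law in three variables, with symbols of dimension at most two, having the following properties.*

1. *If the system does not tile a torus, the identity is a law.*
2. *If it does, the identity fails in an interpretation in which every symbol is Bayesian.*

*In particular, it is undecidable whether such a probabilistic law is a law.*

*Proof.* Introduce a two-dimensional symbol for each unknown of (2). Using $u_{ij}$, $-$ and $\circ$, translate each relation listed in (2) into an expression $r$. Choose $i\in K(r)\cap\{1,3\}$, and append the gate $[e_i,\hat r^{\downarrow i};d_2]$ to the list of Lemma 6. Denote the resulting list by $s_0;s_1,\dots,s_k$.

By Lemma 5 and (3), in a standard interpretation a set $W\in F(d_2)$ is focal for this gate exactly when $|r|=\emptyset$. So, by Lemma 6, the list has a witness if and only if the interpretation is standard and the relations described by the new symbols solve (2).

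Take identity (1) for this list, with $w$ on variable 1. It is a probabilistic law by Lemma 3. If it fails, then (2) has a solution, and the system tiles a torus by Lemma 4.

Conversely, take the solution over $\mathbb Z_n$ from Lemma 4, and let $\mathbf X_i=\mathbb Z_n\cup\{\infty\}$. Make $d_i$ uniform on the singletons of $\mathbb Z_n$, and concentrate $p$ and $w$ on $\{\infty\}$. For each unknown $R$, make its symbol uniform on the singletons of $R\cup\{(\infty,\infty)\}$. This interpretation is standard and describes the given solution, and $w\neq\iota$. Hence the identity fails. ∎

**Corollary 1.** *The laws in three variables are not recursively enumerable. No computable function of the length of a false identity in three variables bounds the frames needed to refute it.*

*Proof.* By the Remark in Section 2, the identities that are not laws can be enumerated by trying all frame sizes. An enumeration of the laws, or a computable bound, would therefore give a decision procedure. ∎

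Thus, whatever finite set of sound rules with checkable side conditions is added to the lemmas of [8], some law in three variables remains underivable.

## 5 Laws without marginalization

Marginalization was used above to free variables for reuse. We now show that three additional variables can replace it.

**Theorem 2.** *It is undecidable whether a pure probabilistic law in six variables, with symbols of dimension at most two, is a law.*

*Proof.* Start from the list $s_0;s_1,\dots,s_k$ in the proof of Theorem 1.

*Replacing marginals by premises.* For each subexpression $t^{\downarrow L}$ of the list, take a new symbol $m_{t,L}$ with scope $L$; in every case $|L|\le2$. Let $t^*$ be the pure expression obtained from $t$ by replacing the outermost marginals by their symbols. Take one more symbol $g$ on variable 2, and put $h=s_0^*$. Consider the *premises*
$$m_{t,L}\ll t^*,\qquad t^*\ll m_{t,L},\qquad g\ll s_i^*\quad(1\le i\le k).$$
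If they hold, then $F(t^*)=F(t)$ for every subexpression $t$, by induction and Lemma 1. If in addition $g\not\ll h$, the list has a witness, so the system tiles a torus.

Conversely, suppose it tiles a torus, and take the interpretation from Theorem 1. Give $m_{t,L}$ the value of $t^{\downarrow L}$, and concentrate $g$ on a witness $W_0$. Then the premises hold, $W_0\notin F(h)$, and $W_0\ne\mathbf X_2$.

*Forcing the witness.* Take new one-dimensional symbols $v_1,\dots,v_5,c_4,c_5$, each on the variable shown by its index. Write $t^+=t\triangleright v_1\triangleright\dots\triangleright v_5$. This is the product of $t$ with those $v_i$ for which $i\notin K(t)$. Let $\Omega=\mathbf X_{12345}$ and
$$\sigma_0=c_5^+,\qquad\sigma_1=v_5\triangleright\sigma_0,\qquad\sigma_2=\langle v_4,c_4;c_5\rangle^+.$$

Let $W$ be a witness for $\sigma_0;\sigma_1,\sigma_2$. The matched focal elements of $\sigma_1$ are focal for $\sigma_0$, so $W$ is unmatched. Thus $W=\mathbf X_{1234}\times Z$ with $Z\in F(v_5)\setminus F(c_5)$. Since $W\in F(\sigma_2)$ and $Z\notin F(c_5)$, Lemma 2 gives $Z=\mathbf X_5$ and $\mathbf X_4\in F(v_4)\setminus F(c_4)$. We conclude that $W=\Omega$ and
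$$\mathbf X_i\in F(v_i)\ \ (i\le5),\qquad\mathbf X_4\notin F(c_4),\qquad\mathbf X_5\notin F(c_5). \tag{5}$$
Conversely, (5) makes $\Omega$ a witness for this short list. Under (5), we have $\Omega\in F(t^+)$ exactly when $\mathbf X_{K(t)}\in F(t)$.

*Testing the premises.* For a premise $a\ll b$, put
$$t=(a\triangleright c_5)\triangleright(b\triangleright c_4),\qquad\gamma_{a,b}=(v_4\triangleright t)^+.$$
Assume (5). Every focal element of $t$ projects onto a focal element of $c_5$, so none of them is the whole frame. Hence $\Omega\in F(\gamma_{a,b})$ exactly when the whole frame is an unmatched focal element of $v_4\triangleright t$, that is, when $\mathbf X_4\notin F(t^{\downarrow4})$.

The matched focal elements of $t$ project onto focal elements of $c_4$, and the unmatched ones project onto $\mathbf X_4$. Unmatched ones exist exactly when $a\not\ll b$. Therefore $\Omega\in F(\gamma_{a,b})$ if and only if $a\ll b$.

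*Testing $g\not\ll h$.* Put
$$\eta=v_4\triangleright\langle g,h;c_4\rangle,\qquad\sigma_3=\langle v_2\triangleright v_4,\eta;c_5\rangle^+.$$
Under (5), Lemma 2 shows that $\Omega\in F(\sigma_3)$ exactly when $\mathbf X_{24}\notin F(\eta)$. If $g\ll h$, then $\langle g,h;c_4\rangle$ is the product of $g$ and $c_4$, and $\mathbf X_{24}$ is an unmatched focal element of $\eta$. So $\Omega\in F(\sigma_3)$ implies $g\not\ll h$.

*The identity.* Apply Lemma 3 to the list consisting of $\sigma_0;\sigma_1,\sigma_2,\sigma_3$ and all the $\gamma_{a,b}$, with $w$ on variable 6. We obtain a pure probabilistic law. If it fails, then (5) holds, the witness is $\Omega$, all premises hold, and $g\not\ll h$. So the system tiles a torus.

If the system tiles a torus, extend the interpretation from the first step by binary frames $\mathbf X_4,\mathbf X_5,\mathbf X_6$. Make all $v_i$ vacuous, and concentrate $c_4,c_5,w$ on singletons. Then (5) and the premises hold. The only focal element of $\eta$ is $W_0\times\mathbf X_4\ne\mathbf X_{24}$. Hence $\Omega$ is a witness, and the identity fails. ∎

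Corollary 1 and its proof carry over to pure identities in six variables.

The counterexamples so far have many zero masses. However, composition creates zero masses by itself, because a matched focal element must have the form $A\otimes B$. This is enough for undecidability.

An *embedded multivalued dependency* on a finite set $N$ of variables is a pair $\varphi=(K,L)$ of nonempty subsets of $N$. A set $A\subseteq\mathbf X_N$ *satisfies* it if $A^{\downarrow K\cup L}=A^{\downarrow K}\otimes A^{\downarrow L}$. Herrmann [4] proved that the following problem is undecidable: given $N$ and $\varphi_0,\varphi_1,\dots,\varphi_k$, does every finite relation satisfying $\varphi_1,\dots,\varphi_k$ also satisfy $\varphi_0$?

**Theorem 3.** *With no bound on the number of variables or on the dimension of symbols, it is undecidable whether a pure probabilistic law holds in all interpretations in which every symbol is positive.*

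*Proof.* Use one symbol $m_K$ for each scope $K$ that is needed. For $\varphi=(K,L)$, put $s_\varphi=(m_K\triangleright m_L)\triangleright m_N$. For positive symbols, Lemma 1 shows that $F(m_K\triangleright m_L)$ consists of all nonempty $C$ with $C=C^{\downarrow K}\otimes C^{\downarrow L}$. Hence $F(s_\varphi)$ consists of all nonempty subsets of $\mathbf X_N$ that satisfy $\varphi$.

The witnesses for $s_{\varphi_0};s_{\varphi_1},\dots,s_{\varphi_k}$ are thus exactly the counterexamples to the implication on the given frames. Apply Lemma 3 with $w$ on a new variable, noting that a positive $w$ on a binary frame is not vacuous. ∎

## 6 Laws in two variables

For a positive result it is not enough to follow the focal elements, since two assignments may have the same focal elements and different masses. We shall compress a counterexample using signed weights, and afterwards restore nonnegativity.

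Fix an identity $s=t$ of length $\ell$ in two variables, and an interpretation in which it fails. Delete every marginalization to the whole scope. Replace every composition whose second scope is contained in the first by its first argument. If $s$ and $t$ are one-dimensional, compose both with a new symbol on the other variable.

Now $s$ and $t$ are two-dimensional, and together they have at most $\lambda=\ell+3$ distinct subexpressions. Each subexpression is one of the following:

- a symbol;
- a product of two one-dimensional expressions;
- a one-dimensional marginal of a two-dimensional expression;
- a composition $p\triangleright T$ of a one-dimensional expression with a two-dimensional one.

Call the nonempty subsets of $\mathbf X_1$ *rows*, and those of $\mathbf X_2$ *columns*. They form sets $I$ and $J$, and in both of them $*$ denotes the whole frame. One-dimensional assignments are vectors, which we multiply entrywise. We write $\mathbf 1$ for the vector of ones and $\mathbf 1_*$ for the indicator of $*$. For a two-dimensional $T$, let $\overline T(i,j)$ be the total mass of the sets with projections $i$ and $j$.

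Choose $C_0$ with $s(C_0)\ne t(C_0)$. Let $a,b$ be its projections, and write $T^0=T(C_0)$. Put $\beta=1$ if $C_0=a\times b$, and $\beta=0$ otherwise. For each two-dimensional symbol $m$, fix $\theta_m\in[0,1]$ with $m(C_0)=\theta_m\overline m(a,b)$. Definition 1 gives the following rules.

- **(R1)** For a symbol, $m^0=\theta_m\overline m(a,b)$.
- **(R2)** If $T$ is the product of $p$ on variable 1 and $q$ on variable 2, then $\overline T=pq^{\top}$ and $T^0=\beta p(a)q(b)$.
- **(R3)** $T^{\downarrow1}=\overline T\mathbf 1$ and $T^{\downarrow2}=\overline T^{\top}\mathbf 1$.
- **(R4)** Let $p$ be on variable 1, and let $Z$ be the zero set of $T^{\downarrow1}$. Put $h=p/T^{\downarrow1}$ and $z=0$ outside $Z$, and put $h=0$ and $z=p$ on $Z$. Then
$$\overline{p\triangleright T}=\operatorname{diag}(h)\,\overline T+z\,\mathbf 1_*^{\top},\qquad(p\triangleright T)^0=h(a)T^0+\beta z(a)\mathbf 1_*(b).$$
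The rule for $p$ on variable 2 is symmetric.

A *table* consists of arbitrary finite sets $I\ni *,a$ and $J\ni *,b$, a probability vector for each one-dimensional symbol, and a nonnegative matrix $\overline m$ of total mass one for each two-dimensional symbol. With $\beta$ and the $\theta_m$ fixed, the rules evaluate any table and yield a number $\Delta=s^0-t^0$. Our interpretation gives a table with $\Delta\neq0$.

**Lemma 7.** *If a table with $|I|,|J|\le2^n-n-1$ has $\Delta\ne0$, then the identity fails on frames with $n$ elements.*

*Proof.* Represent the rows by distinct subsets of $\mathbf X_1$ having at least two elements, with $*$ represented by $\mathbf X_1$. Do the same for the columns.

Both $a\times b$ and the set obtained from it by deleting one point have projections $a$ and $b$. Let $C_0$ be the first of these sets if $\beta=1$, and the second if $\beta=0$. Give the fraction $\theta_m$ of $\overline m(a,b)$ to $C_0$, and the remainder to the other set. For all other pairs, put the mass $\overline m(i,j)$ on $i\times j$.

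No subexpression gives mass to unused rows or columns, so the rules reproduce the evaluation of the table. Hence $s(C_0)-t(C_0)=\Delta\neq0$. ∎

**Lemma 8.** *If some table has $\Delta\neq0$, then so does a table with at most $r=(2^\lambda+2)(\lambda+1)^4$ rows and at most $r$ columns.*

*Proof.* *Classes.* Make $\{*\}$ and $\{a\}$ classes of rows. Put two other rows in the same class if, among the subexpressions involving variable 1, the same ones have their marginal on variable 1 vanishing there. There are at most $2^\lambda+2$ classes. Partition the columns in the same way. A *block* is the product of a class of rows and a class of columns.

*Weights.* By (R2) and (R4), each two-dimensional subexpression has the form
$$\overline T=\operatorname{diag}(f)\,\overline m\,\operatorname{diag}(g)+\sum_\kappa f_\kappa g_\kappa^{\top}, \tag{6}$$
where $m$ is a symbol, the first term may be absent, and the sum has at most $\lambda$ terms. We fix these representations recursively. A symbol has $f=\mathbf 1$, $g=\mathbf 1$ and no sum, and a product has the single term $pq^\top$. Rule (R4) multiplies $f$ and each $f_\kappa$ by $h$, and adds the term $z\mathbf 1_*^\top$.

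Consider the vector $\mathbf 1$, the symbols on variable 1, and the vectors $f$, $\overline mg$, $f_\kappa$ from all the representations (6). There are at most $1+\lambda(\lambda+2)=(\lambda+1)^2$ of them. Let $\mathcal U\subseteq\mathbb R^I$ be spanned by their restrictions to single classes, extended by zero.

The products $xy$ with $x,y\in\mathcal U$ span a space of dimension at most $r$. Evaluations at single rows span its dual, so the sum of all entries is a linear combination of at most $r$ evaluations. That is, there is $\mu\in\mathbb R^I$, with support $I'$ of size at most $r$, such that
$$\sum_i\mu_ix_iy_i=\sum_ix_iy_i\qquad(x,y\in\mathcal U). \tag{7}$$
Taking for $x=y$ the indicator of a class, we see that $I'$ meets every class and that $\mu_*=\mu_a=1$.

Let $\Pi_1$ be the orthogonal projection onto $\mathcal U$. It acts on each class separately, and it is the identity on the class $\{a\}$. By (7), $\Pi_1(\mu x)=x$ for $x\in\mathcal U$. Define $\mathcal V,\nu,J',\Pi_2$ symmetrically, starting from $\mathbf 1$, the symbols on variable 2, and the vectors $g$, $\overline m^{\top}f$, $g_\kappa$.

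*A signed table.* Replace each symbol $p$ on variable 1 by $\mu p$, each symbol $q$ on variable 2 by $\nu q$, and each $\overline m$ by
$$\overline m'=\operatorname{diag}(\mu)\,\Pi_1\,\overline m\,\Pi_2\operatorname{diag}(\nu).$$
These data are supported on $I'$ and $J'$, and may have negative entries. Each symbol still has total mass one, by (7) and because $\Pi_1\mu=\mathbf 1$ and $\Pi_2\nu=\mathbf 1$. Each still vanishes on every class or block on which it vanished identically. Also $\overline m'(a,b)=\overline m(a,b)$.

Evaluate these data on $I'\times J'$ by the *frozen* rules. These are (R1)–(R4) with each set $Z$ taken from the original table and restricted to $I'$ or $J'$. We claim that every one-dimensional value is the original one multiplied by $\mu$ or $\nu$, that every $T^0$ is unchanged, and that (6) becomes
$$\operatorname{diag}(f)\,\overline m'\operatorname{diag}(g)+\sum_\kappa(\mu f_\kappa)(\nu g_\kappa)^{\top}. \tag{8}$$

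We use induction. Symbols and products are immediate. For (R3), the choice of $\mathcal U$ and $\mathcal V$ gives
$$\overline m'g=\mu\,\Pi_1\overline m\,\Pi_2(\nu g)=\mu\,\Pi_1\overline mg=\mu\,(\overline mg),$$
and $\nu g_\kappa$ has the same sum of entries as $g_\kappa$. So the vector of row sums of (8) is $\mu\,T^{\downarrow1}$. Column sums are symmetric.

In (R4), the denominators $\mu_iT^{\downarrow1}(i)$ with $i\in I'\setminus Z$ are therefore nonzero. The vector $h$ is unchanged on $I'$, the vector $z$ becomes $\mu z$, and $\mathbf 1_*=\nu\mathbf 1_*$. Since $\mu_a=\nu_b=1$, the claim follows. In particular, $\Delta$ is unchanged.

*Restoring nonnegativity.* Let $\mathcal A$ be the affine space of real data on $I'$ and $J'$ in which each symbol has total mass one and vanishes on the classes or blocks where it originally vanished identically. The frozen rules define rational functions on $\mathcal A$. At the signed table, all denominators and $\Delta$ are nonzero, so the same holds on a dense subset of $\mathcal A$.

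The points of $\mathcal A$ at which all remaining entries are positive form a relatively open set. It is nonempty, because $I'$ and $J'$ meet every class. Choose a point belonging to both sets. It is a table, and it remains to check that its frozen evaluation is its true evaluation.

We show by induction that each subexpression, and each of its marginals, is positive throughout the classes or blocks on which its original value was not identically zero, and vanishes on the others. Recall that an original one-dimensional value is either positive throughout a class or zero throughout it.

The assertion holds for symbols by construction, and it is preserved by products. In both tables, a marginal is nonzero on a class exactly when some block over that class is nonzero, so (R3) preserves it too. Consequently the true zero set in (R4) is the frozen one. Then $h$ and $z$ are positive on the same classes in both tables. As $\{*\}$ is a class, (R4) preserves the assertion as well.

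Thus the chosen table has $\Delta\neq0$ under the true rules. ∎

**Theorem 4.** *An identity of length $\ell$ in two variables is a law if and only if it holds in all interpretations in which both frames have $5\ell+17$ elements. In particular, the laws in two variables are decidable.*

*Proof.* Put $n=5\lambda+2=5\ell+17$. Since $\lambda+1\le2^\lambda$, we have
$$r\le2^{5\lambda+1}=2^{n-1}\le2^n-n-1.$$
By Lemmas 8 and 7, an identity that fails somewhere fails on frames with $n$ elements. Decidability follows from the Remark in Section 2. ∎

## 7 Conclusions

The identities proved in [8] belong to a theory that has no effective complete description. With composition and marginalization, the change occurs exactly between two and three variables. In two variables, frames of linear size refute every false identity, whereas in three no computable size suffices. Undecidability persists among identities known to be probabilistic laws, so there is no general procedure for transferring results from probabilistic compositional models to belief functions.

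Our negative results use nested brackets and frames of unbounded size. They do not concern identities between unbracketed generating sequences, nor computation with a given model.

Some questions remain. For pure identities we have decidability with two variables and undecidability with six, and we do not know where the threshold lies. We also do not know whether Theorem 3 holds with a fixed number of variables. Finally, it would be useful to learn whether another choice of case [b] gives an operator that is always defined, keeps the properties proved in [8], and has decidable laws.
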